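# The optimal $k$-nearest neighbor graph for cluster identification: exact error exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clusters of a density can be estimated by the connected components of a $k$-nearest neighbor graph. Maier, Hein and von Luxburg chose $k$ by optimizing an upper bound on the probability that this fails. We optimize the failure probability itself. In the noise-free case, every optimal $k$ has the form $\gamma^*n+o(n)$, and we characterize $\gamma^*$ and the resulting error exponent. For close clusters in high dimension we evaluate the exponents explicitly. For two equally dense clusters, the mutual graph has $\gamma^*\approx0.481\rho$ and exponent about $0.334\rho$, where $\rho$ is a probability mass measuring the separation. The earlier guarantee is about $4^{-d}\rho/8$. The symmetric graph reaches the exponent $\rho$, with a much smaller $k$. For close clusters we also remove the factor $4^{-d}$ from the guarantee in every dimension, with or without noise.

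## 1 Introduction

A simple way to cluster a random sample is to join each point to its $k$ nearest neighbors and report the connected components. If $k$ is too small, a cluster falls into pieces. If $k$ is too large, different clusters merge. Which $k$ makes a correct answer most likely, and how likely is it then?

Maier, Hein and von Luxburg [11] bounded the probabilities of the two errors and balanced the bounds. This led them to a value of $k$ that is linear in the sample size $n$. Their theorem has no converse, so it does not locate the $k$ that actually minimizes the failure probability. Its exponent also contains a factor $4^{-d}$, where $d$ is the dimension.

In this paper we determine the exponential rates of both errors in the noise-free model, and with them the optimal $k$ to first order. For clusters that are close to each other, the factor $4^{-d}$ turns out to be an artifact of the proof. The exact rates also change the comparison between the two standard graphs. For two close clusters in high dimension, the symmetric graph is better unless one cluster is almost four times as dense as the other.

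## 2 Main constructions and results

**Neighborhood graphs.** Let $X_1,\dots,X_n$ be i.i.d. with density $p$ on $\mathbb R^d$. The *mutual* kNN graph joins two points if each is among the $k$ nearest neighbors of the other. The *symmetric* kNN graph joins them if at least one is.

**The cluster identification problem.** We use the model of [11], in which clusters are the connected components of the level set of $p$ at a level $t>0$.

In the *noise-free case*, $p$ vanishes off the clusters. A cluster is *identified* if its sample points are connected to each other in the graph and to no other sample point.

In the *noisy case*, $p$ may be positive everywhere. After building the graph, one deletes the points at which a density estimate $\hat p_n$ is below $t-\varepsilon_0$, and then the components with fewer than $\delta n$ points. A cluster is *roughly identified* if its sample points all survive in one component, this component contains no point of another cluster, and no component consists of background points only.

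**Main results, intuitively.**

**Result 1 (The optimal $k$).** *In the noise-free case, the probabilities of splitting a cluster and of linking it to another one have exact exponential rates, which depend on $k/n$. The rates cross at a single point $\gamma^*$, and every optimal $k$ is $\gamma^*n+o(n)$.*

**Result 2 (A dimension-free rate).** *With or without noise, the factor $4^{-d}$ of [11] can be replaced by an overlap constant. This constant is never smaller in the range treated there, and it is at least $1/4$ for close clusters. In the mutual graph, no $k=o(n)$ gives an exponentially small failure probability.*

**Result 3 (Explicit constants).** *For two close clusters in high dimension, the optimal $k$ of the mutual graph solves an explicit scalar equation. The optimal $k$ of the symmetric graph is smaller by a factor of order at least $d$. Both optimal exponents are explicit.*

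**Proof techniques, intuitively.** Both errors are properties of the empirical measure, so Sanov's theorem turns their probabilities into entropy minimization problems. A split cluster contains an empty gap. We slide a ball through the cluster until it contains equal volumes of the two sides, and then apply an isoperimetric inequality. This shows that the gap fills half of the part of the ball under consideration. The argument replaces the covering by small balls that costs $4^{-d}$.

In high dimension, the same argument shows that one side of any cheap split is extremely thin. For the mutual graph, it is then asymptotically cheapest to isolate a single boundary point, which has probability about $2^{-k}$.

**Building blocks from the literature.** The closest work is [11]. We take from it the model, the decomposition into two errors, the treatment of background points, and the separation bound used in Theorem 2.

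Connectivity for $k$ of order $\log n$ is studied in [4] and, in the plane, in [1, 2, 3]. Disconnecting a graph by emptying a region, possibly at the boundary, is a standard construction [1, 13]. Chaudhuri et al. [5] avoid exponential factors in $d$ by enlarging the neighborhoods by a factor of at least $\sqrt2$. Without enlargement their analysis loses a factor $2^d$. They also show that the mutual graph is necessarily sensitive to the ratio of maximal to minimal density.

More recently, Kinger et al. [8] gave conditions for separation and merging in mutual graphs with logarithmic $k$. Hu [7] proved dimension-uniform connectivity laws for fixed-radius graphs on spheres, using isoperimetry and the small overlap of high-dimensional balls. The overlap idea is older; see [12]. None of these papers determines the optimal $k$ or its error exponent. Our main external tools are Sanov's theorem [6] and an isoperimetric inequality of Lovász [9].

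## 3 General assumptions and notation

**Density and clusters.** The density $p$ is bounded, and $\mu$ is the corresponding measure. There are $m\ge2$ disjoint compact clusters $C^{(1)},\dots,C^{(m)}$ with smooth boundaries. Their union is $S$, with $p\ge t$ on $S$ and $p<t$ elsewhere. The cluster to be identified is $C=C^{(1)}$. We put $p_{\max}=\sup_Cp$ and $\Lambda=p_{\max}/t$. Balls $B(x,s)$ are closed, and $\eta_d$ is the volume of the unit ball.

**Geometry of the clusters.** There is $R>0$ such that $Z=\{c:B(c,R)\subseteq C\}$ is connected and $C=\bigcup_{c\in Z}B(c,R)$, and likewise for the other clusters. This holds for all small $R$. The number $R$ plays the role of the maximal covering radius in [11]. In particular, nonempty relatively open subsets of a cluster have positive mass. The *overlap constant* is
$$\theta(s)=\frac{\operatorname{vol}(B(0,R)\cap B(z,s))}{\eta_ds^d}\le\frac12,\qquad |z|=R .$$

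Let $C_-^{(j)}=C^{(j)}$ in the noise-free case. In the noisy case, let $C^{(j)}_-$ be the component of the $(t-2\varepsilon_0)$-level set containing $C^{(j)}$. We fix $u,\rho>0$ with
$$\operatorname{dist}(C_-^{(1)},C_-^{(j)})\ge u\quad(j\ne1),\qquad \mu(B(x,u))\ge\rho\quad(x\in C_-^{(1)}).$$

**Entropy.** Put $\psi(a,b)=a\log(a/b)-a+b$, so that $\psi(0,b)=b$. Put also
$$\psi_-(a,b)=\psi(\min\{a,b\},b),\qquad K(a\|b)=\psi(a,b)+\psi(1-a,1-b).$$
The relative entropy of a probability measure $\nu$ is $H(\nu)=\int\psi(d\nu/d\mu,1)\,d\mu$, or $\infty$ if $\nu$ is not absolutely continuous with respect to $\mu$. For disjoint sets $U_j$, Jensen's inequality gives
$$H(\nu)\ge\sum_j\psi(\nu(U_j),\mu(U_j)).\tag{1}$$

**The two rate functions.** For the mutual graph let
$$M(\nu;x,y)=\max\{\nu(B(x,|x-y|)),\ \nu(B(y,|x-y|))\}.$$
For the symmetric graph, replace the maximum by the minimum. If $\mu_n$ is the empirical measure, then almost surely
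$$X_i\text{ and }X_j\text{ are adjacent}\iff M(\mu_n;X_i,X_j)\le(k+1)/n.\tag{2}$$

Let $0<\gamma<1$. A *$\gamma$-split* of $\nu$ is a pair of nonempty compact sets $A,A'\subseteq C$ such that
$$\nu\big((\operatorname{int}C)\setminus(A\cup A'))=0,\qquad M(\nu;x,y)\ge\gamma\quad(x\in A,\ y\in A').$$
Its *gap* is $W=C\setminus(A\cup A')$. If $H(\nu)<\infty$, then $A$ and $A'$ are disjoint, $\nu(W)=0$, and $H(\nu)\ge\mu(W)$ by (1). Define
$$I(\gamma)=\inf\{H(\nu):\nu\text{ has a }\gamma\text{-split}\},$$
$$J(\gamma)=\inf\{H(\nu):M(\nu;x,y)\le\gamma\text{ for some }x\in C,\ y\in S\setminus C\}.$$
The function $I$ is nondecreasing and $J$ is nonincreasing. Subscripts mut and sym indicate the graph when needed. Clearly $I_{\rm mut}\le I_{\rm sym}$.

**Further notation.** For $1\le k<n$, let $P_n(k)$ be the probability that $C$ is not identified, or in the noisy case not roughly identified. One-sided limits are written $I(\gamma\pm)$ and $J(\gamma\pm)$. The standard normal distribution function is $\Phi$.

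## 4 Exact statements of the main results

The first of the following conditions is used only in the noisy case, and the second only in Theorem 3.

*Condition 1.* The sets $C_-^{(j)}$ cover $\{p\ge t-2\varepsilon_0\}$, we have $\mu(C)>2\delta$ and $\mu\big(\bigcup_jC_-^{(j)}\setminus S\big)\le\delta/2$, and for some $\xi>0$,
$$\mathrm P\big(\max_j|\hat p_n(X_j)-p(X_j)|>\varepsilon_0\big)\le e^{-n\xi+o(n)}.$$
These are the properties used in [11], where $\xi$ is a constant times $h^d\varepsilon_0^2$ for a kernel estimator of bandwidth $h$.

*Condition 2.* For each $d$ we are given a noise-free model with two clusters at distance exactly $u$. As $d\to\infty$:

1. Each boundary point of a cluster lies on a ball of radius $R$ whose interior misses that cluster, and $u\sqrt d/R\to0$.
2. The ratio $(\sup p)/t$ is bounded, and $p(x)/p(y)\to1$ uniformly for $x,y$ in the same cluster with $|x-y|\le5u$.
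3. There are $p_1,p_2$ with $p_2/p_1\to\lambda\in(0,\infty)$ such that $p(x)/p_j\to1$ uniformly for $x\in C^{(j)}$ within distance $2u$ of the other cluster.

An example is a pair of unit balls at distance $1/d$, with constant densities in a fixed ratio.

**Theorem 1 (Optimal $k$ and exact exponent).** *Consider the noise-free case, in any dimension and for either graph.*

*(a) If $k_n/n\to\gamma\in(0,1)$, then all limit points of $-\frac1n\log P_n(k_n)$ lie between $\min\{I(\gamma-),J(\gamma+)\}$ and $\min\{I(\gamma+),J(\gamma-)\}$. In particular, the limit is $\min\{I(\gamma),J(\gamma)\}$ for all but countably many $\gamma$.*

*(b) The number $\gamma^*=\sup\{\gamma:I(\gamma)<J(\gamma)\}$ lies in $(0,1)$. If $k_n^*$ is any minimizer of $P_n$, then*
$$k_n^*/n\to\gamma^*.$$

*(c) Unless the graph is mutual and $\gamma^*=1/2$,*
$$\lim_{n\to\infty}-\frac1n\log\min_kP_n(k)=\Omega^*:=J(\gamma^*)\in(0,\infty).$$
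*In the excepted case, all limit points lie between $I(\frac12-)$ and $I(\frac12+)$.*

The minimization is over all $1\le k<n$. For comparison, Theorem 1 of [11] proposes $k=(n-1)\Gamma+1$ and proves $P_n(k)\le3e^{-(n-1)\Omega_0}$ for the mutual graph and large $n$, where
$$\Gamma=\frac{\rho}{2+4^{-d}/\Lambda},\qquad\Omega_0=4^{-d}\,\frac{\Gamma}{4\Lambda}=\frac{\rho}{2\cdot4^{d+1}\Lambda+4}.\tag{3}$$
In the noisy case its exponent is $\min\{\Omega_0,\delta/8,\xi\}$.

**Theorem 2 (Explicit rate, with or without noise).** *Consider the mutual graph, and let $k_n/n\to\gamma$.*

*(a) Suppose $0<\gamma<\rho$. Define $r$ by $p_{\max}\eta_dr^d=\gamma/2$, and put*
$$\Omega=\min\Big\{\theta(r)\frac{\gamma}{4\Lambda},\ K(\gamma\|\rho)\Big\}.$$
*Then $\liminf-\frac1n\log P_n(k_n)$ is at least $\Omega$ in the noise-free case, and at least $\min\{\Omega,\delta/8,\xi\}$ in the noisy case under Condition 1. Moreover,*
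$$\theta(r)\ge4^{-d}\ \text{ if }r\le4R,\qquad\theta(r)\ge2^{-d}\ \text{ if }r\le2R,\qquad\theta(r)\ge\tfrac14\ \text{ if }r\le R/\sqrt d.\tag{4}$$
*If $u\le R/\sqrt d$, the choice $\gamma=2\rho/3$ gives $\Omega\ge\rho/(24\Lambda)$.*

*(b) If $0\le2\gamma<\min\{1/\Lambda,\ t\eta_d(R/2)^d\}$, then in both cases*
$$\limsup-\tfrac1n\log P_n(k_n)\le-\log(1-2\Lambda\gamma).$$

At $\gamma=\Gamma$, the upper bound on $k$ assumed in [11] implies $r\le4R$, and $K(\Gamma\|\rho)\ge\psi(\rho/2,\rho)>\Omega_0$. Thus $\Omega\ge\Omega_0$ throughout the range of that theorem. Part (b) with $\gamma=0$ shows that the optimal $k$ is of order $n$ in the noisy case too.

**Theorem 3 (Optimal $k$ for close clusters in high dimension).** *Assume Condition 2 and put $\rho_j=p_j\eta_du^d/2$. Let $a_\lambda$ be the unique positive solution of*
$$a\log2=\psi_-(a,1)+\psi_-(a,\lambda).\tag{5}$$
*As $d\to\infty$, the constants of Theorem 1 satisfy*
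$$\gamma^*_{\rm mut}\sim a_\lambda\rho_1,\qquad\Omega^*_{\rm mut}\sim a_\lambda\rho_1\log2,$$
$$\gamma^*_{\rm sym}=O(\rho_1/d),\qquad\Omega^*_{\rm sym}\sim\min\{\rho_1,\rho_2\}.$$
*In the symmetric graph, $k=\lfloor\gamma n\rfloor$ attains the exponent $(1-o(1))\Omega^*_{\rm sym}$ whenever $\rho_1/d\ll\gamma\ll\rho_1$.*

If $p=t$ on both clusters, one can take $\rho\sim\rho_1$. The asymptotic values, rounded, are then as follows.

| | $k/n$ | exponent |
|---|---|---|
| Guarantee of [11], either graph | $0.5\,\rho$ | $4^{-d}\rho/8$ |
| Optimum, mutual graph | $0.4812\,\rho$ | $0.3336\,\rho$ |
| Optimum, symmetric graph | $O(\rho/d)$ | $\rho$ |

For $\lambda\le0.373$, the last term of (5) vanishes at the solution, and $a_\lambda\log2\approx0.2588$. For $0.373<\lambda\le1$ we have $a_\lambda\log2\le a_1\log 2<\lambda$. So the mutual graph is asymptotically better precisely when the larger density exceeds the smaller by more than a factor of about $3.86$.

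## 5 Proofs

Section 5.1 contains three propositions, each followed by the lemmas it needs. Proposition 1 relates the two errors to $I$ and $J$. Proposition 4 bounds $I$ in every dimension, and Proposition 6 evaluates it in high dimension. The theorems are deduced in Section 5.2.

### 5.1 Main propositions for cluster identification

Let $\mathcal S_n$ be the event that the subgraph induced by the sample points in $C$ has at least two components. Let $\mathcal L_n$ be the event that an edge joins $C$ to $S\setminus C$. Both refer to the graph before any deletion.

If $H(\nu)<\infty$, then spheres are $\nu$-null. Hence $M(\nu;\cdot,\cdot)$ is uniformly continuous on $S\times S$, a fact we use repeatedly.

**Proposition 1 (Rates of the two errors).** *The infima defining $I$ and $J$ are attained when finite, and $J$ is right-continuous. Suppose $k/n\to\gamma\in[0,1]$, possibly along a subsequence, and let $\gamma'\in(0,1)$. Then*
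$$\gamma'<\gamma:\qquad\mathrm P(\mathcal S_n)\le e^{-nI(\gamma')+o(n)},\qquad\mathrm P(\mathcal L_n)\ge e^{-nJ(\gamma')-o(n)},$$
$$\gamma'>\gamma:\qquad\mathrm P(\mathcal S_n)\ge e^{-nI(\gamma')-o(n)},\qquad\mathrm P(\mathcal L_n)\le e^{-nJ(\gamma')+o(n)}.$$
*An upper bound with an infinite rate means superexponential decay.*

*Proof.* By Sanov's theorem [6, Section 6.2], $H$ has weakly compact sublevel sets, and $\limsup\frac1n\log\mathrm P(\mu_n\in F)\le-\inf_FH$ for every weakly closed set $F$ of probability measures.

We first show that the set of measures with a $\gamma'$-split is closed. Let $\nu_j\to\nu$, with splits $(A_j,A_j')$. Along a subsequence, these converge in the Hausdorff metric to nonempty compact sets $A,A'$. An open ball whose closure lies in $(\operatorname{int}C)\setminus(A\cup A')$ is eventually $\nu_j$-null, and hence is $\nu$-null. Next, if $x_j\to x$ and $s_j\to s$, then for every $\varepsilon>0$,
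$$\limsup_j\nu_j(B(x_j,s_j))\le\nu(B(x,s+\varepsilon)).$$
Letting $\varepsilon\downarrow0$ gives $M(\nu;\cdot,\cdot)\ge\gamma'$ on $A\times A'$, so $(A,A')$ is a split.

In the definition of $J$ we may use open balls, because this changes nothing for measures of finite entropy. With open balls, $M$ is jointly lower semicontinuous in $(\nu,x,y)$. Its minimum over the compact set $C\times(S\setminus C)$ is therefore lower semicontinuous in $\nu$, and the constraint set is closed. Compactness of the sublevel sets of $H$ now gives attainment of both infima and right-continuity of $J$. The two upper bounds follow from (2) and Sanov's theorem.

For the lower bound on $\mathrm P(\mathcal S_n)$, let $\nu$ have finite entropy and a $\gamma'$-split $(A,A')$, and let $\gamma<\gamma''<\gamma'$. There are disjoint closed neighborhoods $U_1,U_2$ of $A,A'$ in $C$ with $M(\nu;\cdot,\cdot)\ge\gamma''$ on $U_1\times U_2$. Apply Lemma 2 below, with $W$ the gap and $\varepsilon<\gamma''-\gamma$. For large $n$, its event implies $\mathcal S_n$ by (2).

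For $\mathcal L_n$, start from $M(\nu;x,y)\le\gamma'<\gamma$. Apply the same lemma to small neighborhoods of $x$ and $y$ in their clusters, with $W=\emptyset$ and $\varepsilon$ small. On its event, $X_1$ and $X_2$ are adjacent for large $n$. ∎

**Lemma 2 (Change of measure).** *Let $H(\nu)<\infty$, $\nu(W)=0$, $\mu(U_1),\mu(U_2)>0$ and $\varepsilon>0$. With probability at least $e^{-nH(\nu)-o(n)}$ we have $X_1\in U_1$, $X_2\in U_2$, $X_3,\dots,X_n\notin W$, and $|\mu_n(B)-\nu(B)|\le\varepsilon$ for all balls $B$.*

*Proof.* Put $g=d\nu/d\mu$ and fix $\varepsilon'>0$. Consider the event that $X_3,\dots,X_n$ avoid $W$, their empirical measure is within $\varepsilon/2$ of $\nu$ on all balls, and $\sum_{j\ge3}\log g(X_j)\le n(H(\nu)+\varepsilon')$. Under sampling from $\nu$, its probability tends to one by the law of large numbers and its uniform version for balls [14]. Under sampling from $\mu$, its probability is therefore at least $(1-o(1))e^{-n(H(\nu)+\varepsilon')}$. The conditions on $X_1,X_2$ cost a constant factor, and these two points change empirical masses by at most $2/n$. ∎

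**Lemma 3 (Shape of the rate functions).** *In the noise-free case the following hold.*

*(a) $I>0$, $I(0+)=0$, and $I_{\rm mut}$ is finite. If $\gamma'<\gamma$ and $I(\gamma)<\infty$, then $I(\gamma')<I(\gamma)$.*

*(b) $J(0+)>0$, and $J$ vanishes near $1$. If $\gamma'>\gamma$ and $0<J(\gamma)<\infty$, then $J(\gamma')<J(\gamma)$.*

*(c) Let $\rho_{\rm sym}=\min\{M_{\rm sym}(\mu;x,y):x\in C,\ y\in S\setminus C\}\in(0,1)$. Then $J_{\rm sym}(\gamma)=K(\min\{\gamma,\rho_{\rm sym}\}\|\rho_{\rm sym})$. The function $J_{\rm mut}$, with values in $[0,\infty]$, is continuous except possibly at $1/2$.*

*Proof.* (a) Since $C$ is connected, the gap of a minimizer is nonempty. It is also relatively open, so it has positive mass, and $I>0$.

Fix $c\in Z$ and $s<R/5$. Let $A=B(c,s)$ and $A'=\{y\in C:|y-c|\ge3s\}$, and let $\nu$ be $\mu$ conditioned to avoid the gap. The continuous function $x\mapsto\nu(B(x,2s))$ is positive on $A\cup A'$. So $(A,A')$ is a $\gamma$-split in both graphs for some $\gamma>0$. Since $H(\nu)\to0$ as $s\to0$, we get $I(0+)=0$.

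To see that $I_{\rm mut}$ is finite, condition $\mu$ on $A=B(c,s)$ and let $A'$ be a single point at distance $3s$ from $c$.

Now let $\nu$ attain $I(\gamma)$ with the split $(A,A')$, and let $\gamma'<\gamma''<\gamma$. Choose closed neighborhoods $U_1,U_2$ of $A,A'$ in $C$ with $M(\nu;\cdot,\cdot)\ge\gamma''$ on $U_1\times U_2$. The set $U=(U_1\cup U_2)\setminus(A\cup A')$ is $\nu$-null. It has positive $\mu$-mass, because $A$ is not relatively open in the connected set $C$. For small $\varepsilon>0$, the measure $\nu_\varepsilon=(1-\varepsilon)\nu+\varepsilon\mu(\cdot\mid U)$ has the $\gamma'$-split $(U_1,U_2)$, and
$$H(\nu_\varepsilon)=(1-\varepsilon)H(\nu)+(1-\varepsilon)\log(1-\varepsilon)+\varepsilon\log\frac{\varepsilon}{\mu(U)}<H(\nu).$$

(b) By attainment, $J(\gamma)=0$ exactly when $\gamma\ge\min M(\mu;x,y)$, the minimum being over $C\times(S\setminus C)$. This minimum is positive. A closest pair $x,y$ shows that it is at most $\max\{\mu(C),1-\mu(C)\}<1$.

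If $\nu$ attains $J(\gamma)$ and $\varepsilon=\gamma'-\gamma$, then $(1-\varepsilon)\nu+\varepsilon\mu$ is admissible for $J(\gamma')$. Convexity of $H$ gives $J(\gamma')\le(1-\varepsilon)J(\gamma)$.

(c) The least entropy needed to reduce the mass of a set from $q$ to at most $\gamma<q$ is $K(\gamma\|q)$, which increases in $q$. This gives the formula for $J_{\rm sym}$.

For $J_{\rm mut}$, it remains to prove left-continuity at points $\gamma\ne1/2$ where it is finite. Take a minimizer $\nu$ and its two balls, each of mass at most $\gamma$. If $\gamma<1/2$, let $\nu'$ be $\nu$ conditioned to avoid both balls. If $\gamma>1/2$, let $\nu'$ be the average of the two measures obtained by conditioning $\nu$ to avoid one ball. In either case $H(\nu')<\infty$, and both balls have $\nu'$-mass less than $\gamma$. The mixtures $(1-\varepsilon)\nu+\varepsilon\nu'$ show that $J(\gamma-)\le J(\gamma)$. ∎

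The next proposition replaces the covering argument of [11].

**Proposition 4 (Cost of a split).** *With or without noise, let $0<\gamma<\rho$ and $p_{\max}\eta_dr^d=\gamma/2$. Then $I_{\rm mut}(\gamma)\ge\theta(r)\gamma/(4\Lambda)$.*

*Proof.* From $\rho\le p_{\max}\eta_du^d$ we get $r<u$. So balls of radius at most $r$ centered in $C$ have $\mu$-mass at most $\gamma/2$. Let $\nu$ have finite entropy and a $\gamma$-split $(A,A')$.

If $\operatorname{dist}(A,A')\le r$, one such ball has $\nu$-mass at least $\gamma$. Then (1) gives $H(\nu)\ge\gamma(\log2-\frac12)\ge\gamma/8$, which suffices because $\theta\le1/2$.

Otherwise apply Lemma 5 below with $s=r$ and $\sigma=1/2$. Its second alternative is impossible, since a ball of radius $r$ centered in one side misses the other. Hence
$$H(\nu)\ge t\operatorname{vol}W\ge\tfrac12t\,\theta(r)\eta_dr^d=\theta(r)\frac{\gamma}{4\Lambda}.\qquad∎$$

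We use the following theorem of Lovász [9]; see also [10]. For distinct points $x,y$ of a convex body $Q$, let $x',x,y,y'$ lie in this order on the chord through them, with endpoints $x',y'$. Put
$$d_Q(x,y)=\frac{|x-y|\,|x'-y'|}{|x'-x|\,|y-y'|}.$$
If $Q$ is partitioned into measurable sets $Q_1,Q_2,Q_3$ with volume fractions $q_1,q_2,q_3$, then
$$q_3\ge q_1q_2\inf\{d_Q(x,y):x\in Q_1,\ y\in Q_2\}.\tag{6}$$

**Lemma 5 (Sliding ball).** *The bounds (4) hold for every $r>0$. Moreover, let $s>0$ and $0<\sigma<1$, and let $A,A'\subseteq C$ be compact sets at distance at least $2\sigma s$. Put $W=C\setminus(A\cup A')$, and $Q_{c,z}=B(c,R)\cap B(z,s)$ for $c\in Z$ and $z\in B(c,R)$. Then one of the following holds:*

1. *$\operatorname{vol}W\ge\sigma\theta(s)\eta_ds^d$.*
2. *After possibly exchanging $A$ and $A'$, all pairs $(c,z)$ satisfy*
$$\operatorname{vol}(A\cap Q_{c,z})<\operatorname{vol}(A'\cap Q_{c,z}),\qquad\operatorname{vol}(A\cap Q_{c,z})\le\frac{\operatorname{vol}W}{2\sigma}.$$

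*Proof.* The intersection defining $\theta(r)$ contains a ball of radius $\min\{r/2,R\}$. This gives the first two bounds in (4). For $|z|=R$ and $|y|\le1$, the point $z+ry$ lies in $B(0,R)$ whenever $\langle y,-z/R\rangle\ge r/(2R)$. Thus
$$\theta(r)\ge\frac12-\frac{\eta_{d-1}}{\eta_d}\frac r{2R}.$$
The third bound follows from $\eta_{d-1}/\eta_d\le\sqrt d/2$. This is an equality for $d=1$, and for $d\ge2$ it follows from the standard estimate $\eta_{d-1}/\eta_d\le\sqrt{(d+1)/(2\pi)}$.

Partition $Q=Q_{c,z}$ by $A,A',W$, with fractions $q_1,q_2,q_3$. Chords of $Q$ have length at most $2s$, and $|x'-x||y-y'|\le(|x'-y'|-|x-y|)^2/4$. So (6) gives
$$q_3\ge\frac{4\sigma}{(1-\sigma)^2}q_1q_2.$$

If $q_1=q_2$, this reads $q_3(1-\sigma)^2\ge\sigma(1-q_3)^2$, and hence $q_3\ge\sigma$. In general it implies $q_3\ge2\sigma\min\{q_1,q_2\}$. Indeed, this is trivial when $q_3\ge\sigma$, and otherwise $\max\{q_1,q_2\}\ge(1-\sigma)/2$.

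The pairs $(c,z)$ form a connected set, homeomorphic to $Z\times B(0,R)$, on which $q_1-q_2$ is continuous. If this difference has a zero, alternative 1 follows from $\operatorname{vol}Q_{c,z}\ge\theta(s)\eta_ds^d$. Otherwise it has constant sign, and alternative 2 follows. ∎

For the rest of Section 5.1 we assume Condition 2. Asymptotic notation refers to $d\to\infty$ and is uniform in the points involved.

**Proposition 6 (Cost of a split in high dimension).**

*(a) If $d\gamma/\rho_1\to\infty$, then $I_{\rm sym}(\gamma)/\rho_1\to\infty$.*

*(b) If $\gamma=\Theta(\rho_1)$, then $I_{\rm mut}(\gamma)\sim\gamma\log2$.*

The proof needs three lemmas. Put $v=\eta_du^d$ and $\bar u=1.01u$. On $S$ the density is $\Theta(p_1)$. Since $t\eta_dR^d\le1$, we have $\rho_1\to0$.

Call a set *negligible* if its volume is at most $e^{-cd}v$ for a constant $c>0$ and all large $d$. Then
$$H(\nu)=O(\rho_1)\text{ and }E\text{ negligible}\quad\Longrightarrow\quad\nu(E)=O(\rho_1/d).\tag{7}$$
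Indeed, if $\nu(E)\ge\rho_1/d$, then (1) gives $H(\nu)\ge\nu(E)\big(\log\frac{\nu(E)}{\mu(E)}-1\big)\ge\nu(E)\,cd/2$ for large $d$.

**Lemma 7 (Local geometry).** *Put $\tau=50u^2/R=o(u/\sqrt d)$. Let $x\in C$ and $b=\operatorname{dist}(x,\partial C)$. For large $d$ there are a unit vector $e$ and a center $c\in Z$ with $x\in B(c,R)$ such that the function $\ell(w)=b+\langle w-x,e\rangle$ satisfies*
$$\ell(w)\ge\tau\ \Longrightarrow\ w\in B(c,R)\ \Longrightarrow\ w\in C\ \Longrightarrow\ \ell(w)\ge-\tau\qquad(w\in B(x,5u)).\tag{8}$$
*Moreover:*

*(a) For $y\in C\cap B(x,2u)$ and $u/2\le s\le2u$,*
$$\mu(C\cap B(y,s))=p(x)\eta_ds^d\big(\Phi(\sqrt d\,\ell(y)/s)+o(1)\big).$$
*The last factor is at least $\frac12-o(1)$. In particular, $\mu(C\cap B(x,\bar u))/\rho_1\to\infty$.*

*(b) The set $C^{(2)}\cap B(x,\bar u)$ is negligible.*

*(c) If $|y-y'|\ge u/2$, then $\operatorname{vol}(B(y,\bar u)\cap B(y',\bar u))\le0.98^dv$.*

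*Proof.* If $b\ge R$, take $c=x$ and any $e$. Otherwise let $z$ be a boundary point nearest to $x$, and let $e$ be the inner normal at $z$. Then $x=z+be$, and the inner and outer balls at $z$ have centers $c=z+Re$ and $z-Re$.

Write $w=z+\ell e+w'$ with $w'\perp e$. Then $|w'|\le5u$ and $-5u\le\ell\le R+5u$. If $\ell\ge\tau$, then $\ell(2R-\ell)\ge\tau R/2\ge|w'|^2$, so $w$ lies in the inner ball. If $\ell<-\tau$, the same calculation puts $w$ in the interior of the outer ball. This proves (8).

A coordinate of a uniform point in the unit ball, multiplied by $\sqrt d$, has a distribution function that converges uniformly to $\Phi$. With (8) and Condition 2, this gives (a).

For (b), let $w\in C^{(2)}\cap B(x,\bar u)$. If $\ell(w)\ge-u/2$, then $w+(u/2+\tau)e\in C$ by (8), which contradicts $\operatorname{dist}(w,C)\ge u$. Hence $\langle w-x,e\rangle<-u/2$. This cap of $B(x,\bar u)$ lies in a ball of radius $(\bar u^2-u^2/4)^{1/2}<0.9u$.

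The intersection in (c) lies in a ball of radius $(\bar u^2-u^2/16)^{1/2}<0.98u$. ∎

**Lemma 8 (One side is thin).** *Let $H(\nu)=O(\rho_1)$ and $d\gamma/\rho_1\to\infty$, and let $(A,A')$ be a $\gamma$-split of $\nu$ for either graph. After possibly exchanging $A$ and $A'$, the set $A\cap B(x,\bar u)$ is negligible for every $x\in A$.*

*Proof.* Balls of radius $0.9u$ are negligible, so by (7) they have $\nu$-mass less than $\gamma$. Hence $\operatorname{dist}(A,A')>0.9u$.

Let $\hat A,\hat A'$ be the closed $0.3u$-neighborhoods of $A,A'$ in $C$. Their gap has volume at most $H(\nu)/t=O(v)$. Apply Lemma 5 to them with $s=2u$ and $\sigma=3/40$. Alternative 1 would give a gap of volume at least $\sigma2^dv/4$, which is impossible for large $d$. So we may assume $\operatorname{vol}(\hat A\cap Q_{c,z})=O(v)$ for all $(c,z)$.

Fix $x\in A$, take $c,e$ from Lemma 7, and put $E=A\cap B(x,\bar u)$. Each point of $E+B(0.2ue,0.1u)$ is within $0.3u$ of $A$ and within $2u$ of $x$, and it satisfies $\ell\ge0.1u-\tau\ge\tau$. By (8), this Minkowski sum lies in $\hat A\cap Q_{c,x}$. The Brunn–Minkowski inequality gives
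$$(\operatorname{vol}E/v)^{1/d}+0.1\le O(1)^{1/d}=1+o(1).$$
Thus $E$ is negligible. ∎

The constant $\log2$ comes from the set of points that would have $x$ among their neighbors.

**Lemma 9 (Reverse neighbors).** *For $x\in C$ and $\alpha=\Theta(\rho_1)$, put*
$$N=\{y\in C:\mu(B(y,|x-y|))<\alpha\},\qquad T(y)=p(x)\eta_d|x-y|^d/\alpha.$$
*For fixed $\varepsilon>0$ and large $d$,*
$$\{y\in C:T(y)\le1-\varepsilon\}\subseteq N\subseteq\{y:T(y)\le2+\varepsilon\}\subseteq B(x,\bar u).\tag{9}$$
*Moreover $\mu(N)\ge(\log2-o(1))\alpha$, and $\mu(N)\sim\alpha\log2$ if $x\in\partial C$.*

*Proof.* Balls of radius below $u/2$ have mass $o(\alpha)$. Balls of radius at least $\bar u$ centered in $C$ have mass much larger than $\alpha$. For radii in between, Lemma 7(a) and (b) apply. This proves (9).

Write $y=x+s\omega$ with $|\omega|=1$, and put $\zeta=\sqrt d\langle\omega,e\rangle$ and $\beta=\sqrt d\,b/u$. In the coordinates $(T,\omega)$, the measure $p(x)\,dy/\alpha$ is the product of Lebesgue measure and the uniform law on the sphere. Since $\mathbb E\zeta^2=1$, the part of $\{T\le3\}$ where $T<\varepsilon$ or $|\zeta|>1/\varepsilon$ has measure $O(\varepsilon)$.

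On the remaining part, $s=u(1+O(1/d))$ and $\sqrt d\,\ell(y)/u=\beta+\zeta+o(1)$. By Lemma 7, for large $d$,
$$\beta+\zeta>\varepsilon,\ \ T\Phi(\beta+\zeta)<1-\varepsilon\quad\Longrightarrow\quad y\in N\quad\Longrightarrow\quad\beta+\zeta>-\varepsilon,\ \ T\Phi(\beta+\zeta)<1+\varepsilon.$$

Let $f(w)=\mathbf 1_{\{w>0\}}/\Phi(w)$, and let $Y$ be standard normal. The distribution function of $\zeta$ converges uniformly to $\Phi$, and $f$ has bounded variation. Integrating over $T$ and letting $\varepsilon\downarrow0$, we obtain, uniformly in $\beta\ge0$,
$$\mu(N)/\alpha=\mathbb Ef(\beta+Y)+o(1).$$

For $\beta=0$ the expectation is $\int_0^\infty\Phi'/\Phi=\log2$. For $\beta>0$, shifting the Gaussian and using this identity gives
$$\mathbb Ef(\beta+Y)-\log2=e^{-\beta^2/2}\,\mathbb E\big[(f(Y)-\log2)(e^{\beta Y}-1)\big].$$
This is nonnegative, because both factors have the sign of $Y$. ∎

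*Proof of Proposition 6.* (a) Suppose that along a subsequence there are symmetric $\gamma$-splits with $H(\nu)=O(\rho_1)$. Choose $x\in A$ as in Lemma 8. The set $C\cap B(x,\bar u)$ has $\mu$-mass much larger than $\rho_1$, and its parts in $A$ and in the gap have mass $O(\rho_1)$. So it meets $A'$.

Let $y$ be a point of $A'$ nearest to $x$. Up to a $\nu$-null set, $B(x,|x-y|)$ is contained in $(A\cup C^{(2)})\cap B(x,\bar u)$, which is negligible. By (7) its $\nu$-mass is $o(\gamma)$. This contradicts $M_{\rm sym}(\nu;x,y)\ge\gamma$.

(b) Fix a small $\varepsilon>0$.

*Upper bound.* Take $x\in\partial C$ and $\alpha=(1+\varepsilon)\gamma$ in Lemma 9, and let $\nu$ be $\mu$ conditioned to avoid $N$. We claim that $(\{x\},C\setminus N)$ is a $\gamma$-split. The set $C\setminus N$ is compact and nonempty.

Let $y\in C\setminus N$ and $s=|x-y|$. Then $\mu(B(y,s))\ge\alpha$, so $s\ge u/2$. If $s\le\bar u$, the set $B(y,s)\cap N$ is negligible by Lemma 7(c). If $s>\bar u$, then $\mu(B(y,s))$ is much larger than $\gamma+\mu(N)$. In both cases $\nu(B(y,s))\ge\gamma$, which proves the claim. Therefore
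$$I_{\rm mut}(\gamma)\le-\log(1-\mu(N))\sim(1+\varepsilon)\gamma\log2.$$

*Lower bound.* Let $\nu$ attain $I_{\rm mut}(\gamma)$, with split $(A,A')$ and gap $W$. By the upper bound, $H(\nu)=O(\rho_1)$. Choose $x\in A$ as in Lemma 8, and define $N$ and $T$ with $\alpha=(1-\varepsilon)\gamma$.

*Step 1: the set $D=\{y\in N:\nu(B(y,|x-y|))\ge\gamma\}$ is negligible.* Put $g=d\nu/d\mu$ and $L=1.01^d$. The subset of $S$ where $g>L$ has $\mu$-mass at most $H(\nu)/\psi(L,1)$. It is thus negligible, and its $\nu$-mass is $o(\gamma)$.

Let $F=p\,(g-1)\mathbf 1_{\{1\le g\le L\}}$. For $y\in D$, the $\nu$-mass of $B(y,|x-y|)$ exceeds its $\mu$-mass by at least $\varepsilon\gamma$. Hence
$$\int_{B(y,\bar u)}F\ge\varepsilon\gamma/2\qquad(y\in D).$$
Since $\psi(g,1)\ge(g-1)^2/(2L)$ on $[1,L]$, we also have
$$\int F^2\le2L(\sup p)H(\nu)=O(Lp_1^2v).$$

Integrating the first bound over $D$ and applying the Cauchy–Schwarz inequality gives
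$$\Big(\frac{\varepsilon\gamma}2\operatorname{vol}D\Big)^2\le O(Lp_1^2v)\int_D\int_D\operatorname{vol}\big(B(y,\bar u)\cap B(y',\bar u)\big)\,dy'\,dy.$$
By (9), $\operatorname{vol}D=O(v)$. For fixed $y$, the points $y'$ with $|y-y'|\ge u/2$ contribute $O(0.98^dv^2)$ to the inner integral, by Lemma 7(c). The others contribute at most $2^{-d}1.01^dv^2$. Since $\gamma=\Theta(p_1v)$, we conclude that
$$\operatorname{vol}D=O\big(\varepsilon^{-2}(1.01\cdot0.98)^dv\big).$$
As $1.01\cdot0.98<1$, the set $D$ is negligible.

*Step 2: the two ways of cutting off $x$.* Put $N'=(N\cap A')\setminus D$. Apart from a negligible set, $N\setminus N'$ lies in $W$. If $N'$ is empty, Lemma 9 gives
$$H(\nu)\ge\mu(W)\ge\mu(N)-o(\gamma)\ge(1-\varepsilon-o(1))\gamma\log2.$$

Otherwise put $s=\operatorname{dist}(x,N')$. For $y\in N'$ the ball $B(y,|x-y|)$ has $\nu$-mass below $\gamma$, so the definition of a split forces $\nu(B(x,|x-y|))\ge\gamma$. Hence $\nu(B(x,s))\ge\gamma$.

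The interior of $B(x,s)$ misses $N'$. By (7) and Lemma 7(b), the parts of $B(x,s)$ in $N$ and in $C^{(2)}$ therefore have $\nu$-mass $o(\gamma)$. Put
$$U_1=\{y\in C:T\le1-\varepsilon/2\},\qquad U_2=\{y\in C:1-\varepsilon/2<T\le2+\varepsilon/2\}.$$
By (9), $U_1\subseteq N\subseteq U_1\cup U_2$, and so $(C\cap B(x,s))\setminus N\subseteq U_2$. It follows that $\nu(U_2)\ge(1-o(1))\gamma$. In particular $B(x,s)$ meets $U_2$. It therefore contains $U_1$, and $\nu(U_1)=o(\gamma)$.

With $q=\Phi(\sqrt d\,b/u)\in[\frac12,1]$, Lemma 7(a) gives
$$\mu(U_1)/\gamma=(1-\varepsilon)(1-\varepsilon/2)q+o(1),\qquad\mu(U_2)/\gamma=(1-\varepsilon^2)q+o(1).$$
Now (1) yields
$$H(\nu)/\gamma\ge\psi(0,q)+\psi(1,q)-O(\varepsilon)-o(1)=2q-1-\log q-O(\varepsilon)-o(1).$$
Since $2q-1\ge\log(2q)$, this is at least $\log2-O(\varepsilon)-o(1)$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

### 5.2 Proofs of the main theorems

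*Proof of Theorem 1.* In the noise-free case the failure event is exactly $\mathcal S_n\cup\mathcal L_n$. So (a) follows from Proposition 1 and the monotonicity of $I$ and $J$.

By Lemma 3, $0<\gamma^*<1$. We have $I<J$ on $(0,\gamma^*)$ and $I\ge J$ on $(\gamma^*,1)$. In particular, $I$ is finite on the first interval. The function $J$ is finite on the second, because $J_{\rm sym}$ and $I_{\rm mut}$ are finite everywhere.

Put $E_n=-\frac1n\log P_n(k_n^*)$. Apply (a) to $k=\lfloor\gamma n\rfloor$ and let $\gamma$ tend to $\gamma^*$ from either side. This gives
$$\liminf E_n\ge\max\{I(\gamma^*-),J(\gamma^*+)\}>0.\tag{10}$$

Suppose $k_n^*/n\to\gamma$ along a subsequence. If $\gamma<\gamma^*$, choose $\gamma'\in(\gamma,\gamma^*)$. Along the subsequence, Proposition 1 and Lemma 3(a) give $\limsup E_n\le I(\gamma')<I(\gamma^*-)$. This contradicts (10).

If $\gamma>\gamma^*$, choose $\gamma'\in(\gamma^*,\gamma)$. Then $\limsup E_n\le J(\gamma')$. By Lemma 3(b), this is either zero or less than $J(\gamma^*+)$, again contradicting (10). This proves (b).

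By (a) and (b), $\limsup E_n\le\min\{I(\gamma^*+),J(\gamma^*-)\}<\infty$. Together with (10) and Lemma 3(c), this proves (c). ∎

*Proof of Theorem 2.* (a) Apply Propositions 1 and 4 at $\gamma'<\gamma$ and let $\gamma'\uparrow\gamma$. Since $\theta$ is continuous,
$$\mathrm P(\mathcal S_n)\le\exp\big(-n\theta(r)\gamma/(4\Lambda)+o(n)\big).$$

The remaining estimates follow [11]. An edge from $C_-^{(1)}$ to another $C_-^{(j)}$ requires a sample point in $C_-^{(1)}$ with fewer than $k_n$ other points at distance less than $u$. By the Chernoff bound, this has probability at most
$$n\,\mathrm P\big(\operatorname{Bin}(n-1,\rho)<k_n\big)\le e^{-nK(\gamma\|\rho)+o(n)}.$$
This settles the noise-free case.

In the noisy case we exclude three more events:

- the density estimate errs by more than $\varepsilon_0$ at some sample point;
- $C$ contains at most $\delta n$ sample points;
- $\bigcup_jC_-^{(j)}\setminus S$ contains at least $\delta n$ sample points.

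By Condition 1 and Chernoff bounds, their probabilities add up to at most $e^{-n\xi+o(n)}+2e^{-n\delta/8}$.

Outside all five events, the sample points of $C$ pass the threshold and lie in one component, which is large enough to survive. All surviving points lie in $\bigcup_jC_-^{(j)}$, so this component reaches no other cluster. Too few background points survive to form a component of their own. Hence $C$ is roughly identified.

The bounds (4) are part of Lemma 5. If $u\le R/\sqrt d$ and $\gamma=2\rho/3$, then $r<u$ gives $\theta(r)\gamma/(4\Lambda)\ge\rho/(24\Lambda)$. Also $K(\gamma\|\rho)\ge\psi(2\rho/3,\rho)>\rho/24$.

(b) Define $s<R/2$ by $t\eta_ds^d=2\gamma$. Fix $c\in Z$ and a small $\varepsilon>0$ with $2s+3\varepsilon\le R$. Let $W$ be the open ball of radius $s+2\varepsilon$ around $c$, and let $\nu$ be $\mu$ conditioned to avoid $W$.

Take $x\in B(c,\varepsilon)$ and $y\notin W$, and let $y'$ be the point where the segment from $c$ to $y$ meets $\partial W$. Then $B(y,|x-y|)\supseteq B(y',s+\varepsilon)$. The latter ball lies in $C$, and at least half of it lies outside $W$. So its $\nu$-mass is at least $t\eta_d(s+\varepsilon)^d/2>\gamma$.

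Apply Lemma 2 with $U_1=B(c,\varepsilon)$, $U_2=C\setminus W$ and a sufficiently small tolerance. On its event, $X_1,X_2\in C$, and $X_1$ is isolated in the mutual graph for large $n$. Identification then fails, with or without noise. Finally,
$$H(\nu)\le-\log\big(1-p_{\max}\eta_d(s+2\varepsilon)^d\big),$$
which tends to $-\log(1-2\Lambda\gamma)$ as $\varepsilon\downarrow0$. ∎

*Proof of Theorem 3.* Lemma 7 applies to both clusters. Let $x_1\in C^{(1)}$ and $x_2\in C^{(2)}$, and consider the disjoint sets $U_j=C^{(j)}\cap B(x_j,|x_1-x_2|)$. They satisfy $\mu(U_j)\ge(1-o(1))\rho_j$. For $|x_1-x_2|\le\bar u$ this follows from Lemma 7(a) and the third part of Condition 2. For larger distances both masses are much larger than $\rho_1$.

For a closest pair, $x_1$ and $x_2$ are boundary points. The two balls then agree with $U_1,U_2$ up to $\mu$-null sets, and $\mu(U_j)\sim\rho_j$. Consequently $\rho_{\rm sym}\sim\min\{\rho_1,\rho_2\}$.

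We claim that for fixed $a>0$,
$$J_{\rm mut}(a\rho_1)/\rho_1\to\psi_-(a,1)+\psi_-(a,\lambda).\tag{11}$$
The lower bound is (1) applied to $U_1,U_2$. For the upper bound take a closest pair. Multiply $\mu$ on $U_j$ by $\min\{1,a\rho_1/\mu(U_j)\}$, and elsewhere by the constant $1+O(\rho_1)$ that restores total mass one. The resulting measure is admissible and has entropy $\sum_j\psi_-(a\rho_1,\mu(U_j))+O(\rho_1^2)$. This proves (11).

By Proposition 6(b), $I_{\rm mut}(a\rho_1)/\rho_1\to a\log2$. The right side of (11) is continuous and nonincreasing in $a$, and positive near zero. So (5) has a unique solution. For large $d$, we have $I_{\rm mut}(a\rho_1)<J_{\rm mut}(a\rho_1)$ if $a<a_\lambda$, and the reverse inequality if $a>a_\lambda$. Hence $\gamma^*_{\rm mut}\sim a_\lambda\rho_1$. This tends to zero, so Theorem 1(c) applies. The monotonicity of $J$ and (11) give $\Omega^*_{\rm mut}\sim a_\lambda\rho_1\log2$.

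For the symmetric graph,
$$I_{\rm sym}(\gamma^*_{\rm sym}/2)<J_{\rm sym}(\gamma^*_{\rm sym}/2)\le-\log(1-\rho_{\rm sym})=O(\rho_1).$$
Proposition 6(a), applied along subsequences, therefore forces $\gamma^*_{\rm sym}=O(\rho_1/d)$. By Lemma 3(c), $J_{\rm sym}(\gamma)\sim\rho_{\rm sym}$ whenever $\gamma=o(\rho_1)$. This gives the value of $\Omega^*_{\rm sym}$. If also $\gamma\gg\rho_1/d$, then $I_{\rm sym}(\gamma-)\ge I_{\rm sym}(\gamma/2)\gg\rho_1$, and the last claim follows from Theorem 1(a). ∎

## 6 Discussion

The conclusion of [11] that $k$ should be linear in $n$ holds for the failure probability itself. For two close, equally dense clusters in high dimension, the value proposed there is even within four percent of the optimum for the mutual graph, although its guarantee is too pessimistic by a factor of order $4^d$.

The comparison of the two graphs changes. In the mutual graph, an edge between clusters needs both endpoints to be short of neighbors, which makes merging less likely. On the other hand, a single boundary point can be cut off with probability about $2^{-k}$. In the symmetric graph a split is far more expensive in high dimension, so a much smaller $k$ can be used. The ratio of the two densities decides which effect prevails.

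Several questions remain open. All our statements concern exponential rates as $n\to\infty$, and in Theorem 3 this limit is taken before $d\to\infty$. We give no bound on the sample size at which the rates become visible. In a fixed dimension, $\gamma^*$ is given by a variational problem for which we have no closed form. In the noisy case we improve the rate and determine the order of the optimal $k$ for the mutual graph, but not its leading constant. There the error of the density estimator can dominate, and it does not depend on $k$.
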